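\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RIP}{\mathrm{RIP}_n(k)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp worst-case bounds for the inverse probability weighted covariance estimator in $\alpha$-sub-exponential linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, He, Wang and Zhu used their sparse Hanson--Wright method to bound the $k$-sparse operator norm error of the inverse probability weighted covariance estimator. We determine how far their bound can be lowered in the worst case. The data are $n$ samples in $\R^d$, each a linear image of independent $\alpha$-sub-exponential variables with $0<\alpha\le2$. Entries are observed independently with probability at least $p$. For $2\le k\le d$ and $np^2\ge k\log(ed/k)+1$, the worst-case expected error, relative to the norm of the covariance, has order
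\[
\sqrt{\frac{k\log(ed/k)}{np^2}}+\frac{k\log^{2/\alpha}(e+pd/k)+\sqrt k\,\log^{2/\alpha}(ed/k)}{np^2}.
\]
The constants depend only on $\alpha$ and on the $\Psi_\alpha$ norm of the variables. We prove the lower bound for independent Weibull coordinates and the upper bound for every covariance, and we extend both to higher moments. Because of the last term, the estimator can fail even when the Gaussian rate and the contribution of every single observation tend to zero.
\end{abstract}

\section{Introduction}

When entries of a sample are missing at random, the standard way to estimate the covariance is to divide each observed product by the probability of observing it. The error in a fixed direction is then a quadratic form in a sparse random vector. This paper studies the error over all sparse directions at once, in the setting of Dai, He, Wang and Zhu \cite{DHWZ}.

\begin{assumption}\label{ass}
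Let $0<\alpha\le 2$ and $0<p\le1$. Let $Y=B\xi\in\R^d$ and $\Sigma=BB^\top$, where $B$ is a fixed matrix. The coordinates of $\xi$ are independent and centered, with variance $1$ and $\|\xi_i\|_{\Psi_\alpha}\le K$. We observe $X_s=\delta_s\circ Y_s$ for $s\le n$. Here the $Y_s$ are copies of $Y$, $\delta_{sj}\sim\mathrm{Bernoulli}(p_j)$ with $p_j\ge p$, and all the $Y_s$ and $\delta_{sj}$ are independent.
\end{assumption}

The inverse probability weighted (IPW) estimator is
\[
\widehat\Sigma_{jl}=\frac1{np_jp_l}\sum_{s}X_{sj}X_{sl}\quad(j\ne l),\qquad
\widehat\Sigma_{jj}=\frac1{np_j}\sum_sX_{sj}^2 .
\]
With $\Omega_k$ the set of $k$-sparse vectors in the Euclidean unit ball, its error is measured by
\[
\RIP=\sup_{\theta\in\Omega_k}|\theta^\top(\widehat\Sigma-\Sigma)\theta| .
\]
Theorem 3 of \cite{DHWZ} bounds this quantity. Take $B=I_d$, $p_j=p$, $k\ge2$ and $K$ bounded, and put $v=t+k\log(ed/k)$. That theorem gives, with probability at least $1-2e^{-t}$,
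\begin{equation}\label{old}
\RIP\lesssim\sqrt{\frac{v}{np^2}}+\frac{1+\sqrt{pd}}{p^2}\Big(\frac{v^{3/4}}{n^{3/4}}+\frac{v^{2/\alpha}}{n}\Big).
\end{equation}
For complete data, the power $v^{2/\alpha}$ also appears in the earlier bound of Kuchibhotla and Chakrabortty \cite{KC}, who do not assume a linear model.

More is known in special cases. For $p=1$ and $B=I_d$, the data matrix has independent columns. The sample size $k\log^{2/\alpha}(ed/k)$ then appears in work of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} for $\alpha\ge1$, and of Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann \cite{GLPT} for heavier tails. Complete log-concave samples are treated in \cite{ALLPT}, and complete heavy-tailed samples with $k=d$ in \cite{Tik}.

With missing entries and $k=d$, Lounici \cite{Lou} and Klochkov and Zhivotovskiy \cite{KZ} analyzed the IPW estimator for sub-Gaussian data, up to logarithmic factors. Abdalla \cite{Abd} obtained the optimal rate under a fourth moment condition, with a different estimator that is not known to be efficiently computable. Entrywise bounds can be found in \cite{PWL}. Further concentration inequalities for sparse polynomials are proved in \cite{HWZ,DW,DHWZ2}. To our knowledge, no earlier result gives the order of $\RIP$ when heavy tails and missing entries are both present.

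\paragraph{Notation}
We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\circ$ for the entrywise product, and $\|Z\|_{\Psi_\alpha}=\inf\{y>0:\E e^{|Z/y|^\alpha}\le2\}$. For a vector $x$, $\|x\|_{(k)}$ is the Euclidean norm of its $k$ largest coordinates in modulus (all of them, if there are fewer than $k$). For a matrix,
\[
\|A\|_{(k)}=\max_{|J|,|J'|\le k}\|A_{J\times J'}\|=\sup_{\theta,\varphi\in\Omega_k}\theta^\top A\varphi .
\]
The numbers $Z_1^*\ge Z_2^*\ge\cdots$ are the $|Z_s|$ in decreasing order, followed by zeros. We write $\eta\sim\mathcal W(\alpha)$ if $\eta$ is symmetric and $\PP\{|\eta|>y\}=e^{-y^\alpha}$. Unless indicated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha$. Throughout,
\[
\beta=\frac2\alpha,\quad N=np^2,\quad L=\log\frac{ed}k,\quad L_p=\log\Big(e+\frac{pd}k\Big),\quad \ell=\log(ed),\quad u=kL .
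\]
We use repeatedly that $\ell\le u\le d$ and $\ell^\beta=(L+\log k)^\beta\lesssim\sqrt k\,L^\beta$.

\paragraph{Organization of the paper}
The main results and two open questions complete Section 1. Section 2 gives three applications, and Section 3 collects the tools. The main results are proved in Section 4 and the applications in Section 5. One lemma is proved in the appendix.

\subsection{Main results}

For $r\ge1$, define
\begin{equation}\label{Delta}
\Delta(r)=\sqrt{(u+r)N}+u+kL_p^{\beta}+\sqrt k\,L^{\beta}+r^{\beta}.
\end{equation}
The first theorem limits any improvement of \eqref{old}.

\begin{theorem}\label{lower}
Let $0<\alpha\le2$ and $2\le k\le d$. Take $B=I_d$ and $p_j=p$, and let the $\xi_i$ be i.i.d.\ $\mathcal W(\alpha)$ variables rescaled to have variance $1$. If $r\ge1$ and $N\ge u+r$, then
\[
\|\RIP\|_{L_r}\gtrsim \Delta(r)/N .
\]
\end{theorem}

The second theorem shows that this example is the worst one, up to constants.

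\begin{theorem}\label{upper}
Under Assumption \ref{ass}, for all $n\ge1$, $2\le k\le d$ and $r\ge1$,
\[
\|\RIP\|_{L_r}\lesssim K^2\|\Sigma\|\,\Delta(r)/N .
\]
In particular, $\RIP\lesssim K^2\|\Sigma\|\Delta(r)/N$ with probability at least $1-e^{-r}$.
\end{theorem}

\begin{remark}[Tails]
In the setting of Theorem \ref{lower}, the two theorems give $\|\RIP\|_{L_{2r}}\lesssim\|\RIP\|_{L_r}$. The Paley--Zygmund inequality then yields $\PP\{\RIP\ge c\Delta(r)/N\}\ge e^{-Cr}$.
\end{remark}

\begin{remark}[Comparison with \cite{DHWZ}]
The first term of \eqref{old} is sharp. The factor $1+\sqrt{pd}$ and the term with exponent $3/4$ can be removed. Moreover, $(kL)^{2/\alpha}$ can be replaced by $kL+kL_p^{2/\alpha}+\sqrt kL^{2/\alpha}$, in which the power of $k$ no longer depends on $\alpha$.

The last gain cannot come from a sharper Hanson--Wright inequality followed by a union bound over $e^{u}$ directions. Indeed, Section \ref{sec:lower} shows that one entry of $\widehat\Sigma-\Sigma$ can already have $L_u$ norm at least $cu^{2/\alpha}/N$. On the other hand, our bound depends on $B$ only through $\|\Sigma\|$. The leading term in \cite[Theorem 3]{DHWZ} adapts to $B$ and can be smaller than ours for particular matrices.
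\end{remark}

\begin{remark}[The two heavy-tail terms]
The term $kL_p^{2/\alpha}$ comes from one observation. It involves $pd$ in place of $d$, because only observed coordinates compete for the $k$ largest places. The term $\sqrt kL^{2/\alpha}$ comes from a \emph{star}: one coordinate is observed together with about $k$ others, possibly in different samples, and each time both values are large.
\end{remark}

\subsection{Discussion}
Theorem \ref{lower} concerns the IPW estimator and is not a minimax bound. We leave two questions open.
\begin{enumerate}
\item For $k=d$, can $d$ be replaced in Theorem \ref{upper} by the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$?
\item What is the order of $\E\,\RIP$ for a given $B$ and given unequal $p_j$?
\end{enumerate}

\section{Applications}

\subsection{Sample complexity}
\begin{coro}\label{c1}
Let $2\le k\le d$ and $0<\varepsilon\le\varepsilon_0(\alpha)$. Let $K$ be large enough to admit the example of Theorem \ref{lower}. The least $n$ such that $\E\,\RIP\le\varepsilon\|\Sigma\|$ for every model in Assumption \ref{ass} satisfies
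\[
n\asymp_{\alpha,K}\frac1{p^2}\Big(\frac{kL}{\varepsilon^2}+\frac{kL_p^{2/\alpha}+\sqrt k\,L^{2/\alpha}}{\varepsilon}\Big).
\]
\end{coro}

\subsection{The operator norm}
\begin{coro}\label{c2}
Under Assumption \ref{ass}, for $d\ge2$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat\Sigma-\Sigma\|\lesssim K^2\|\Sigma\|\Big(\sqrt{\frac{d+t}{np^2}}+\frac{d+t^{2/\alpha}}{np^2}\Big).
\]
\end{coro}
Thus a sample of size proportional to $d/p^2$ gives constant relative accuracy for every $\alpha\in(0,2]$. In contrast with \cite{Lou,KZ}, no logarithm is lost and heavy tails are allowed. Those papers, however, use the effective rank and need no linear model.

\subsection{Failure without an outlying observation}
For complete samples and $k=d$, under suitable moment conditions, the error is bounded by the Gaussian rate plus the largest contribution of one observation \cite{Tik}. The analogous statement for $\RIP$ with missing entries is false.

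\begin{coro}\label{c3}
Fix $0<\alpha<2$. In the example of Theorem \ref{lower}, let $p=1/d$, $k=\lceil\ell^{\beta-1}\rceil$ and $n=\lceil d^2\ell^{\beta+(\beta-1)/4}\rceil$. As $d\to\infty$,
\[
\sqrt{\frac{kL}{np^2}}+\frac{\E\max_s\|X_s\|_{(k)}^2}{np^2}\to0,\qquad\text{but}\qquad\E\,\RIP\asymp\ell^{(\beta-1)/4}\to\infty .
\]
\end{coro}

\section{Preliminaries}

\subsection{Tails, moments and nets}
Let $f$ be nondecreasing with $f(2t)\lesssim f(t)$. Then $\|Z\|_{L_t}\lesssim f(t)$ for all $t\ge1$ if and only if $\PP\{|Z|>Cf(t)\}\le Ce^{-t}$ for all $t\ge1$. We pass between these forms without comment. If $V$ is a sum of independent $[0,1]$-valued variables and $\mu=\E V$, then the Chernoff and Paley--Zygmund inequalities give
\begin{equation}\label{bin}
\PP\{V>2\mu+x\}\le e^{-x},\qquad \PP\{V\ge\mu/2\}\ge\frac{\mu}{4(1+\mu)} .
\end{equation}
Choosing a $1/4$-net on each support gives a set $\mathcal N_k\subset\Omega_k$ with $|\mathcal N_k|\le e^{4k\log(ed/k)}$. If $F$ is a seminorm in each of its two arguments, then
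\begin{equation}\label{net}
\sup_{\Omega_k\times\Omega_k}F\le2\max_{\mathcal N_k\times\mathcal N_k}F .
\end{equation}
The same holds when the two arguments have different dimensions or sparsities. Standard facts on sub-Gaussian variables are taken from \cite{Ver}.

\subsection{Decoupling and contraction}
In the next lemma the coefficients lie in a normed space, and $L_r$ norms, $r\ge1$, are those of the norm of the sum.

\begin{lemma}[{\cite[Theorem 3.1.1]{dlPG}, \cite[Lemmas 4.6 and 6.3]{LT}}]\label{contr}
Let $Z_i$ be independent variables, let $(Z_i')$ be an independent copy of $(Z_i)$, and let $V_i$ be independent symmetric variables.
\begin{enumerate}
\item[(a)] $\|\sum_{i\ne j}Z_iZ_ja_{ij}\|_{L_r}\lesssim\|\sum_{i\ne j}Z_iZ'_ja_{ij}\|_{L_r}$.
\item[(b)] If $M\ge1$ and $\PP\{|Z_i|>y\}\le M\,\PP\{|V_i|>y\}$ for all $i$ and $y>0$, then
\[
\Big\|\sum_i(Z_i-\E Z_i)a_i\Big\|_{L_r}\le2M\Big\|\sum_iV_ia_i\Big\|_{L_r}.
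\]
\end{enumerate}
\end{lemma}

\subsection{Sparse concentration inequalities}
\begin{lemma}[{\cite[Theorem 5 and Lemma 3.8]{DHWZ}}]\label{src}
Let $\eta_i\sim\mathcal W(a)$ and $\delta_i\sim\mathrm{Bernoulli}(\pi)$, $i\le n$, be independent. For $q\ge1$ and any matrix $A$ with $n$ columns,
\begin{align*}
\big\|\,\|A(\delta\circ\eta)\|_2\big\|_{L_q}&\lesssim_a\sqrt\pi\|A\|_F+q^{1/a}\|A\|&&(0<a\le2),\\
\Big\|\sum_i\delta_i\eta_i\Big\|_{L_q}&\lesssim_a\sqrt{qn\pi}+q^{1/a}&&(0<a\le1).
\end{align*}
\end{lemma}
Taking $a=\alpha$, $\pi=1$ and $A=v^\top$ gives
\begin{equation}\label{lin}
\|\ip\eta v\|_{L_q}\lesssim q^{1/\alpha}\|v\|_2 .
\end{equation}
By Lemma \ref{contr}(b), the same bound holds for $\xi/K$ and for symmetric truncations of $\eta$.

\begin{lemma}\label{scalar}
Let $Z_1,\dots,Z_n$ be independent with $\E|Z_s|^q\le\pi(Cq^\gamma)^q$ for all $q\ge2$, where $0<\pi\le1$ and $\gamma>0$ depends only on $\alpha$. For $x\ge1$, each of the following holds with probability at least $1-Ce^{-x}$.
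\begin{enumerate}
\item[(i)] If $\gamma\ge1$, then $|\sum_s(Z_s-\E Z_s)|\lesssim\sqrt{xn\pi}+x^\gamma$.
\item[(ii)] For all $m\ge1$, $Z^*_m\lesssim(\log(e+n\pi/m)+x/m)^\gamma$.
\item[(iii)] If the $Z_s$ are symmetric and $x\lesssim v\le n\pi$, then $|\sum_sZ_s|\lesssim\sqrt{vn\pi}+\sum_{m\le v}Z_m^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E Z_s^2\lesssim\pi$. By Markov's inequality, $\PP\{|Z_s|>y\}\le C\pi\exp(-cy^{1/\gamma})$ for $y\ge1$.

(i) Apply Bernstein's inequality to $Z_s1_{\{|Z_s|\le1\}}$. By Lemma \ref{contr}(b), the remaining parts can be compared with products of $\mathrm{Bernoulli}(\pi)$ and $\mathcal W(1/\gamma)$ variables. Lemma \ref{src} applies to these.

(ii) For $y\ge1$ we have $\PP\{Z_m^*>y\}\le\big(Cen\pi m^{-1}\exp(-cy^{1/\gamma})\big)^m$. At the stated level this is at most $e^{-x-m}$. Sum over $m$.

(iii) By \eqref{bin}, we may assume $\sum_s\min(Z_s^2,1)\le Cn\pi$. In particular, at most $Cn\pi$ terms exceed $1$ in modulus. Together with (ii), this gives
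\[
\sum_{m>v}(Z_m^*)^2\lesssim n\pi+\sum_{m\le Cn\pi}\log^{2\gamma}(e+n\pi/m)\lesssim n\pi .
\]
Condition on the moduli and apply Hoeffding's inequality to the terms of rank greater than $v$.
\end{proof}

\subsection{Sparse combinations of independent vectors}
The next lemma is a variant of \cite[Theorem 2.1]{GLPT}, and its method goes back to Bourgain \cite{Bou}. We need the additive dependence on $t$, so we prove it in the appendix.

\begin{lemma}\label{bour}
Let $0<\alpha<2$. Let $W_1,\dots,W_n$ be independent random vectors with $\|\ip{W_s}v\|_{L_q}\lesssim q^{1/\alpha}\|v\|_2$ for all $v$ and all $q\ge2$. For $1\le m\le n$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\sup_{y\in\Omega_m}\Big\|\sum_sy_sW_s\Big\|_2\le\max_s\|W_s\|_2+C\sqrt m\log^{1/\alpha}\frac{en}m+Ct^{1/\alpha}.
\]
\end{lemma}

\section{Proofs of main results}

\subsection{The lower bound}\label{sec:lower}

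\begin{proof}[Proof of Theorem \ref{lower}]
Fix disjoint sets $I,I'\subset[d]$ of size $\lfloor d/2\rfloor$, and put $k_1=\lfloor k/2\rfloor$. Let $S_{jl}=\sum_sX_{sj}X_{sl}$ for $j\in I$ and $l\in I'$. Every $k_1\times k_1$ block of $S/N$ lies in a principal $k\times k$ block of $\widehat\Sigma-\Sigma$. Hence
\[
N\cdot\RIP\ge\|S\|_{(k_1)} .
\]
Rescaling changes $S$ by a constant factor, so we take the amplitudes to be exactly $\mathcal W(\alpha)$. Since $u\le\sqrt{uN}$, it suffices to produce the other terms of \eqref{Delta} one at a time. We use the following consequence of \eqref{bin}:
\begin{equation}\label{top}
(V_j)_{j\in I}\text{ i.i.d.},\quad \PP\{|V_j|\ge y\}\gtrsim k/d\quad\Longrightarrow\quad\E\|V\|_{(k_1)}\gtrsim\sqrt k\,y .
\end{equation}
Fix $l\in I'$ and let $w=(X_{sl})_{s\le n}$. Given $w$, the variables $S_{jl}$, $j\in I$, are i.i.d.

\emph{The Gaussian terms.} By \eqref{bin}, with probability at least $c$ the vector $w$ has at least $cnp$ entries of modulus at least $1$. Fix such a $w$. With conditional probability at least $c$, at least $cN$ of the products $X_{sj}w_s$ have modulus at least $1$. Their signs are independent and symmetric. A Rademacher sum with $M$ coefficients of modulus at least $1$ exceeds $c\min(M,\sqrt{xM})$ with probability at least $ce^{-x}$ \cite{MS}. Therefore
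\[
\PP\{|S_{jl}|\ge c\sqrt{xN}\mid w\}\ge ce^{-x},\qquad1\le x\le N .
\]
Taking $x=r$ gives $\|S_{jl}\|_{L_r}\gtrsim\sqrt{rN}$. Taking $x=L$ and using \eqref{top} gives $\E\|S\|_{(k_1)}\gtrsim\sqrt{uN}$.

\emph{One entry.} With probability at least $1-e^{-N}\ge1/2$, some sample has both $j$ and $l$ observed. Conditioning on the masks and using Jensen's inequality, we get $\|S_{jl}\|_{L_r}\ge\frac12\|\eta\|_{L_r}^2\gtrsim r^\beta$, where $\eta\sim\mathcal W(\alpha)$.

\emph{One observation.} If $pd/k<e$, then $kL_p^\beta\lesssim k\le\sqrt{uN}$. Otherwise $\PP\{|X_{1j}|\ge\log^{1/\alpha}(pd/k)\}=k/d$. Jensen's inequality and \eqref{top} then give
\[
\E\|S\|_{(k_1)}\ge\E\|(X_1)_I\|_{(k_1)}\;\E\|(X_1)_{I'}\|_{(k_1)}\gtrsim kL_p^\beta .
\]

\emph{A star.} If $p\ge\sqrt{k/d}$, then $L_p\gtrsim L$, and the previous term dominates $\sqrt kL^\beta$. Suppose that $p<\sqrt{k/d}=e^{(1-L)/2}$. Call $X_{sj}$ \emph{large} if $|X_{sj}|\ge(L/4)^{1/\alpha}$. This has probability $\pi=pe^{-L/4}$, and $n\pi=Ne^{-L/4}/p\ge1/2$. By \eqref{bin}, with probability at least $c$ the vector $w$ has at least $n\pi/2$ large entries.

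Given such a $w$, there is an $s$ with both $w_s$ and $X_{sj}$ large with probability at least
\[
1-e^{-n\pi^2/2}=1-\exp(-Ne^{-L/2}/2)\gtrsim k/d .
\]
On this event, symmetry gives $|S_{jl}|\ge(L/4)^\beta$ with probability at least $1/2$. By \eqref{top}, $\E\|S\|_{(k_1)}\gtrsim\sqrt kL^\beta$.
\end{proof}

\subsection{Reduction of the upper bound to a decoupled model}

\begin{prop}\label{dec}
Let $\|B\|\le1$ and $2\le k\le d$. Let $\eta$ have i.i.d.\ $\mathcal W(\alpha)$ coordinates, and let $\delta$ be independent of $\eta$ with i.i.d.\ $\mathrm{Bernoulli}(p)$ coordinates. Let $X_s=\delta_s\circ B\eta_s$ and $X_s'=\delta'_s\circ B\eta'_s$, $s\le n$, be $2n$ independent copies of $\delta\circ B\eta$. Then $S=\sum_sX_sX_s'^\top$ satisfies
\[
\big\|\,\|S\|_{(k)}\big\|_{L_r}\lesssim\Delta(r),\qquad r\ge1 .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{upper}, given Proposition \ref{dec}]
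Normalize $\|B\|=1$, and note that $K\gtrsim1$. We bound $\|\widehat\Sigma-\Sigma\|_{(k)}$, which is at least $\RIP$. In this proof, $L_r$ norms of matrices refer to $\|\cdot\|_{(k)}$.

Retain each observed entry of coordinate $j$ with probability $p/p_j$, and form the IPW estimator of the thinned data. Its conditional expectation given the original data is $\widehat\Sigma$. By Jensen's inequality, we may therefore assume that $p_j=p$.

For the diagonal, use \eqref{lin} and apply Lemma \ref{scalar}(i) to $X_{sj}^2/K^2$, with $\pi=p$ and $\gamma=\beta$. A union bound over $j$ gives
\[
\big\|\max_j|\widehat\Sigma_{jj}-\Sigma_{jj}|\big\|_{L_r}\lesssim K^2\Big(\sqrt{\frac{r+\ell}{np}}+\frac{(r+\ell)^\beta}{np}\Big)\lesssim K^2\frac{\Delta(r)}N .
\]

The off-diagonal part of a matrix $M$ equals $4\E_IP_IMP_{I^c}$, where $I$ is a uniformly random subset of $[d]$ and $P_I$ is the coordinate projection. For fixed $I$, the masks on $I$ and on $I^c$ are independent. Coordinate projections do not increase $\|\cdot\|_{(k)}$. So, with $D_s=\operatorname{Diag}(\delta_s)$ and independent copies $D_s'$, it suffices to bound the $L_r$ norms of
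\[
T_1=\sum_sD_sB(\xi_s\xi_s^\top-\mathrm{Id})B^\top D_s'\quad\text{and}\quad T_2=\sum_s(D_s\Sigma D_s'-p^2\Sigma)
\]
by $CK^2\Delta(r)$.

Condition on the masks. Write $T_1=\sum_{s,i,j}(\xi_{si}\xi_{sj}-1_{\{i=j\}})M_{sij}$, so that $S=\sum_{s,i,j}\eta_{si}\eta'_{sj}M_{sij}$. Let $S_=$ and $S_{\ne}$ be the parts of $S$ with $i=j$ and with $i\ne j$. By Lemma \ref{contr}(a) and two applications of (b), the terms of $T_1$ with $i\ne j$ contribute at most $CK^2\|S_{\ne}\|_{L_r}$. Since
\[
\PP\{\xi_{si}^2>2^\beta K^2y\}\le2e^{-2y^{\alpha/2}}\le2\,\PP\{|\eta_{si}\eta_{si}'|>y\},
\]
the terms with $i=j$ contribute at most $CK^2\|S_=\|_{L_r}$.

Multiplying each pair $(\eta_{si},\eta'_{si})$ by its own random sign preserves the law of $S$. Averaging over these signs leaves $S_=$. Hence $\|S_=\|_{L_r}\le\|S\|_{L_r}$ and $\|S_{\ne}\|_{L_r}\le2\|S\|_{L_r}$. Proposition \ref{dec} now gives $\|T_1\|_{L_r}\lesssim K^2\Delta(r)$.

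Next put $\bar\delta_s=\delta_s-\E\delta_s$, and define $\bar\delta_s'$ in the same way. Then
\[
T_2=\Sigma\circ\sum_s\bar\delta_s\bar\delta_s'^\top+p\operatorname{Diag}\Big(\sum_s\bar\delta_s\Big)\Sigma+p\,\Sigma\operatorname{Diag}\Big(\sum_s\bar\delta'_s\Big).
\]
By Bernstein's inequality, the last two terms have $L_r$ norm at most $Cp(\sqrt{(r+\ell)np}+r+\ell)\lesssim\Delta(r)$. The matrix $\Sigma$ is a Gram matrix of vectors of length at most $1$, so Schur's multiplier inequality gives $\|\Sigma\circ M\|_{(k)}\le\|M\|_{(k)}$. Finally, $\PP\{\delta_{sj}>y\}\le e\,\PP\{|\delta_{sj}\eta_{sj}|>y\}$ for $y>0$. Two applications of Lemma \ref{contr}(b) therefore reduce $\sum_s\bar\delta_s\bar\delta_s'^\top$ to Proposition \ref{dec} with $B=I_d$.
\end{proof}

For the rest of Section 4 we work in the model of Proposition \ref{dec}. We write $Y=B\eta$ and $X=\delta\circ Y$.

\subsection{The contribution of a few observations}

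We first split $\eta=\eta^{\le}+\eta^{>}$ coordinatewise, according to whether $|\eta_i|^\alpha\le2L$. For $y>0$,
\[
\PP\{|\eta_i^\le|>y\}\le\exp\big(-y^2/(2L)^{\beta-1}\big),\qquad\PP\{|\eta_i^>|>y\}\le e^{-L}e^{-y^\alpha/2}.
\]
Also $e^{-L}\|B\|_F^2\le e^{-L}d\le k$. The first tail bound, and the second combined with Lemmas \ref{contr}(b) and \ref{src}, give
\begin{equation}\label{split}
\|\ip{\eta^\le}v\|_{\Psi_2}^2\lesssim L^{\beta-1}\|v\|_2^2,\qquad\big\|\,\|B\eta^>\|_2\big\|_{L_q}\lesssim\sqrt k+q^{1/\alpha}.
\end{equation}
This derivation is valid for every $1\le k\le d$.

\begin{lemma}\label{one}
For every integer $j\ge1$ and every $x\ge1$, with probability at least $1-Ce^{-x}$,
\[
\|X\|_{(j)}^2\lesssim j\log^\beta(e+pd/j)+x^\beta .
\]
\end{lemma}
\begin{proof}
First let $p=1$. We may assume $j\le d$, and we use \eqref{split} with $k=j$. A net argument gives $\|B\eta^\le\|_{(j)}^2\lesssim L^{\beta-1}(jL+x)\lesssim jL^\beta+x^\beta$. Moreover $\|B\eta^>\|_2^2\lesssim j+x^\beta$. Both bounds hold with the required probability.

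For general $p$, condition on $\delta$ and apply this case to the observed rows of $B$. By \eqref{bin}, there are at most $2pd+x$ of them with probability at least $1-e^{-x}$. It remains to note that $j\log^\beta(1+x/j)\lesssim x$.
\end{proof}

For $1\le m\le n$, define
\[
A_m=\sup_{y\in\Omega_m,\ \theta\in\Omega_k}\sum_sy_s\ip{X_s}\theta=\max_{|T|\le m}\sup_{\theta\in\Omega_k}\Big(\sum_{s\in T}\ip{X_s}\theta^2\Big)^{1/2},
\]
and define $A_m'$ from the $X_s'$ in the same way. For $t\ge1$, put
\[
R^2=kL_p^\beta+(t+\ell)^\beta ,
\]
and note that $R^2\lesssim\Delta(t)$.

\begin{lemma}\label{few}
Suppose that $\alpha<2$, $1\le t\le u$, $\log n\lesssim\ell$ and $m\log(en/m)\lesssim u$. With probability at least $1-Ce^{-t}$,
\[
A_m^2\lesssim R^2+m\log^\beta(en/m).
\]
\end{lemma}

\begin{proof}
Suppose that $X_s=U_s+W_s$, where the pairs $(U_s,W_s)$ are independent. Suppose also that $U_s$ is centered with $\|\ip{U_s}v\|_{\Psi_2}\le\kappa\|v\|_2$, and that $W_s$ satisfies the hypothesis of Lemma \ref{bour}. Use \eqref{net} and a sub-Gaussian tail bound for the $U_s$, and Lemma \ref{bour} for the $W_s$. With probability at least $1-Ce^{-t}$,
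\begin{equation}\label{UW}
A_m^2\lesssim\kappa^2u+\max_s\|W_s\|_2^2+m\log^\beta(en/m)+t^\beta .
\end{equation}
Take $U=\delta\circ B\eta^\le$ and $W=\delta\circ B\eta^>$. By \eqref{split} and a union bound over $s$, we obtain for every $p\in(0,1]$
\begin{equation}\label{dense}
A_m^2\lesssim kL^\beta+(t+\ell)^\beta+m\log^\beta(en/m).
\end{equation}
This proves the lemma when $p\ge\sqrt{k/d}$, because then $L_p\gtrsim L$.

Now let $p<\sqrt{k/d}$, so that $\log(e/p)\ge L/2$. In this range we truncate $Y$ instead of $\eta$. Put $\tau=C_1R/\sqrt k$ with $C_1$ large. Split $Y=Y^\le+Y^>$ coordinatewise, according to whether $|Y_j|\le\tau$. With $\bar\delta=\delta-\E\delta$,
\[
X=pY+U+W,\qquad U=\bar\delta\circ Y^\le,\quad W=\bar\delta\circ Y^> .
\]
The vectors $pY_s$ are handled by \eqref{dense} for unmasked data, since $p^2L^\beta\lesssim1$. We apply \eqref{UW} to the vectors $U_s+W_s$.

We have $\|\bar\delta_j\|_{\Psi_2}^2\lesssim1/\log(e/p)\lesssim1/L$. Conditioning on $Y$ shows that we may take $\kappa^2\lesssim\tau^2/L$. Hence $\kappa^2u\lesssim R^2$. By Jensen's inequality given $Y$, and then \eqref{lin} given $\delta$,
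\[
\|\ip Wv\|_{L_q}\le\|\ip{\bar\delta\circ Y}v\|_{L_q}\lesssim q^{1/\alpha}\|v\|_2 .
\]
Let $k'=\lceil k/p\rceil$. Apply Lemma \ref{one} to $X_s$ with $j=k$, and to the unmasked $Y_s$ with $j=k'$, taking $x=t+\log n$. If $C_1$ is large, then with probability at least $1-Ce^{-t}$, for all $s$,
\[
\|X_s\|_{(k)}\le\sqrt k\,\tau,\qquad\|Y_s\|_{(k')}\le\sqrt{k'}\,\tau .
\]
On this event, fewer than $k$ coordinates of $X_s$ and fewer than $k'$ coordinates of $Y_s$ exceed $\tau$ in modulus. Hence
\[
\|W_s\|_2\le\|\delta_s\circ Y_s^>\|_2+p\|Y_s^>\|_2\le(\sqrt k+p\sqrt{k'})\tau\lesssim R .
\]
Inserting these bounds in \eqref{UW} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{dec}}

\paragraph{Reduction to $p\ge1/(4d)$ and $N\ge u$.}
Suppose that $p<1/(4d)$. A given nonempty set $J$ is the support of the mask with probability at most $pd\cdot d^{-|J|}$. At rate $1/d$, the corresponding probability is at least $d^{-|J|}/4$.

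We may therefore generate $S$ as follows. Keep each index $s$ with probability $(4pd)^2$, and draw its two masks at rate $1/d$. Then discard the summand with a suitable probability that depends only on these masks. By Jensen's inequality, omitting the last step does not decrease the moments of $\|S\|_{(k)}$.

This leaves the model with rate $1/d$ and a binomial number $n'$ of samples. By \eqref{bin}, $N'=n'/d^2$ satisfies $\|N'\|_{L_r}\lesssim N+r$. Also $L_p\asymp1$ at both rates. So the proposition at rate $1/d$, applied given $n'$, implies the proposition at rate $p$.

If $N<u$, increase $n$ to $\lceil u/p^2\rceil$. The moments do not decrease, and $\Delta(r)$ changes by at most a constant factor. From now on $p\ge1/(4d)$ and $N\ge u$. We prove that, for each $t\ge1$, $\|S\|_{(k)}\lesssim\Delta(t)$ with probability at least $1-Ce^{-t}$.

\paragraph{The union bound.}
For $\theta,\varphi$ in the unit ball, put $Z_s=Z_s(\theta,\varphi)=\ip{X_s}\theta\ip{X'_s}\varphi$. These variables are independent and symmetric. By \eqref{lin}, for $q\ge2$,
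\begin{equation}\label{marg}
\E|\ip X\theta|^q\le(Cq^{1/\alpha})^q\,\E\|\delta\circ\theta\|_2^q\le p(Cq^{1/\alpha})^q .
\end{equation}
So Lemma \ref{scalar} applies to the $Z_s$ with $\pi=p^2$ and $\gamma=\beta$. By part (i) and \eqref{net}, for each $1\le a\le d$, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{crude}
\|S\|_{(a)}\lesssim\sqrt{(a\log(ed/a)+t)N}+(a\log(ed/a)+t)^\beta .
\end{equation}
With $a=k$, this suffices if $\alpha=2$, if $t\ge u$, if $N\ge u^{2\beta}$, or if $d\le d_0(\alpha)$. We may thus assume
\[
\beta>1,\qquad1\le t\le u\le N\le u^{2\beta},\qquad d\ge d_0(\alpha),
\]
with $d_0(\alpha)$ as large as we wish. In particular $\log n\lesssim\ell$.

Apply Lemma \ref{scalar}(ii) and (iii) with $x=9u$ to all pairs in $\mathcal N_k\times\mathcal N_k$. With probability at least $1-Ce^{-u}$,
\begin{equation}\label{bulk}
\|S\|_{(k)}\lesssim\sqrt{uN}+\max_{\mathcal N_k\times\mathcal N_k}\sum_{i\le u}Z_i^*,\qquad Z_i^*\lesssim\log^\beta\Big(e+\frac Ni\Big)+\Big(\frac ui\Big)^\beta,
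\end{equation}
where the second bound holds for all $i$ and all pairs in the net. We also record that
\begin{equation}\label{logs}
\sum_{i\le u}\log^\beta(e+N/i)\lesssim u\log^\beta(eN/u)\lesssim\sqrt{uN},
\end{equation}
and that, by the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\sum_{s\in T}|Z_s(\theta,\varphi)|\le A_mA_m'\qquad(|T|\le m,\ \theta,\varphi\in\Omega_k).
\end{equation}
Let $C_0=(4\beta^2+1)\beta$. We distinguish three cases. Unless a probability is specified, the estimates below hold outside a set of probability $Ce^{-t}$.

\paragraph{Case 1: $k\ge\ell^{C_0}$.}
Put
\[
\Lambda=\log(e/p),\qquad G=\log(en/u),\qquad m=\lceil u/G^\beta\rceil,\qquad\rho=\Lambda^{-2\beta^2}.
\]
Then $\Lambda,G\lesssim\ell$, $G\lesssim\Lambda\log(eN/u)$ and $\log(en/m)\lesssim G$. Hence $m\log(en/m)\lesssim u$, and Lemma \ref{few} gives
\begin{equation}\label{c1a}
A_mA_m'\lesssim R^2+u+\ell^\beta\lesssim\Delta(t).
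\end{equation}
For $\theta,\varphi\in\mathcal N_k$, let $\theta^0,\varphi^0$ retain the coordinates of modulus greater than $\rho$. Put $Z_s^0=Z_s(\theta^0,\varphi^0)$ and $V_s=Z_s-Z_s^0$.

The vectors $\theta^0,\varphi^0$ have at most $\rho^{-2}$ nonzero coordinates. The sum of the $\lfloor u\rfloor$ largest $|Z_s(\cdot,\cdot)|$ is a seminorm in each argument. Apply \eqref{net} at this smaller sparsity, together with Lemma \ref{scalar}(ii) and \eqref{logs}. Since $\beta>1$, we get, simultaneously for all $\theta,\varphi$,
\begin{equation}\label{c1b}
\sum_{i\le u}(Z^0)_i^*\lesssim\sqrt{uN}+(\rho^{-2}\ell+t)^\beta\lesssim\sqrt{uN}+\ell^{C_0}+t^\beta\lesssim\Delta(t).
\end{equation}

The vector $\theta-\theta^0$ has coordinates bounded by $\rho$. By \eqref{bin}, $\|\delta\circ(\theta-\theta^0)\|_2$ has $L_q$ norm at most $C(\sqrt p+\rho\sqrt q)$, and likewise for $\varphi$. Since $V_s=Z_s(\theta-\theta^0,\varphi)+Z_s(\theta^0,\varphi-\varphi^0)$, the first inequality in \eqref{marg} gives
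\[
\|V_s\|_{L_q}\lesssim(\sqrt p+\rho)q^{\beta+1/2}\le(\sqrt p+\rho)q^{2\beta}.
\]
Apply Lemma \ref{scalar}(ii) with $\pi=1$ and $x=9u$. For all pairs in the net,
\begin{equation}\label{c1c}
V_m^*\lesssim(\sqrt p+\rho)\,G^{2\beta^2}\lesssim\log^{2\beta^2}(eN/u)\lesssim\sqrt{N/u},
\end{equation}
where we used $\sqrt p\,\Lambda^{2\beta^2}\lesssim1$. Now apply \eqref{CS} to the indices of the $m$ largest $|V_s|$. This gives
\[
\sum_{i\le u}Z_i^*\le A_mA_m'+\sum_{i\le u}(Z^0)_i^*+uV_m^* .
\]
By \eqref{c1a}--\eqref{c1c}, the right side is at most $C\Delta(t)$. Then \eqref{bulk} finishes this case.

\paragraph{Case 2: $k<\ell^{C_0}$ and $p\ge d^{-1/2}$.}
Here $L\asymp L_p\asymp\ell$. Lemma \ref{few} with $m=k$, together with \eqref{bulk}--\eqref{CS}, gives
\[
\sum_{i\le u}Z_i^*\lesssim A_kA_k'+\sqrt{uN}+\sum_{i>k}(u/i)^\beta\lesssim R^2+k\ell^\beta+\sqrt{uN}\lesssim\Delta(t).
\]
Again \eqref{bulk} finishes the case.

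\paragraph{Case 3: $k<\ell^{C_0}$ and $p<d^{-1/2}$.}
This is the range in which stars matter. Here $L\asymp\ell$, and $N$ is bounded by a power of $\ell$. Put $\lambda=\log^\beta(e+pd)$. Since $\log^\beta k\lesssim\ell$,
\begin{equation}\label{lam}
k\lambda\lesssim kL_p^\beta+k\log^\beta k\lesssim\Delta(t).
\end{equation}
Call $s$ \emph{regular} if
\begin{equation}\label{reg}
\max\big(\|X_s\|_{(j)}^2,\|X'_s\|_{(j)}^2\big)\le C_2(j\lambda+\ell^\beta)\qquad\text{for all }1\le j\le k .
\end{equation}
By Lemma \ref{one}, for large $C_2$ an index is irregular with probability at most $e^{-\ell}/n$. Let $m=\lceil t/\ell\rceil$, which is at most $k$. The probability of $m$ or more irregular indices is at most $e^{-m\ell}\le e^{-t}$. By \eqref{CS} and Lemma \ref{few}, the irregular indices contribute at most $C(R^2+m\ell^\beta)\lesssim R^2$ to $\|S\|_{(k)}$.

It remains to bound $S^\circ=\sum_s1_{\{s\text{ regular}\}}X_sX_s'^\top$. Its summands are independent and symmetric, also when the masks are given. We decompose its submatrices by repeatedly halving the rows and columns, in the spirit of \cite{LLV}.

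\medskip\noindent\emph{Claim. Let $1\le a\le k$, and fix $J,J'\subset[d]$ of size at most $a$. With probability at least $1-Ce^{-4a\ell}$, one can delete at most $a/2$ rows of $S^\circ_{J\times J'}$ so that the remaining matrix has spectral norm at most $Cg(a)$, where}
\[
g(a)=\sqrt{a\ell N}+a\lambda+\sqrt a\,\ell^\beta .
\]

In the proof of the claim, each estimate holds outside a set of probability $Ce^{-4a\ell}$. Let $h_s=\sum_{j\in J}\delta_{sj}$ and $h_s'=\sum_{l\in J'}\delta'_{sl}$. Only indices with $h_s,h_s'\ge1$ contribute to $S^\circ_{J\times J'}$. Call such an index \emph{simple} if $h_s=h'_s=1$, and \emph{multiple} otherwise.

\emph{Simple indices.} Let $E$ be their contribution. Since $a\ell\lesssim N$, \eqref{bin} shows that each pair $(j,l)\in J\times J'$ is observed in at most $CN$ samples. Condition on masks with this property. Distinct entries of $E$ use disjoint sets of samples, so they are independent, whatever $B$ is. They are symmetric, and Lemma \ref{scalar}(i) gives
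\[
\PP\{|E_{jl}|>y\}\le C\exp\big(-c\min(y^2/N,\ y^{\alpha/2})\big).
\]
The two exponents agree at $y_0=N^{2/(4-\alpha)}$. Let $F$ retain the entries of $E$ of modulus greater than $y_0$. The entries of $E-F$ are independent and centered, with $\Psi_2$ norm at most $C\sqrt N$. Hence $\|E-F\|\lesssim\sqrt{a\ell N}$.

For a small constant $c'>0$,
\[
\E\exp(c'|F_{jl}|^{\alpha/2})\le1+C\exp(-c'y_0^{\alpha/2})\le1+C/N\le1+C/a .
\]
By independence and Markov's inequality, $\sum_{j,l}|F_{jl}|^{\alpha/2}\lesssim a\ell$. So all but at most $a/4$ rows satisfy $\sum_l|F_{jl}|^{\alpha/2}\lesssim\ell$. Each of these rows has Euclidean norm at most $C\ell^\beta$. Together they form a matrix of Frobenius norm at most $C\sqrt a\,\ell^\beta$.

\emph{Multiple indices.} Let $\mathcal M$ be the set of multiple indices, and let $z=d^{1/7}$. We have $\PP\{h_s=i,\ h_s'=i'\}\le(kp)^{i+i'}$ and $zkp\le1/2$. Multiple indices have $h_s+h_s'\ge3$. Therefore
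\[
\E\, z^{\sum_{s\in\mathcal M}(h_s+h'_s)}\le\big(1+C(zkp)^3\big)^n\le\exp(CNk^3d^{-1/14})\le e .
\]
By Markov's inequality, $\sum_{s\in\mathcal M}(h_s+h_s')\lesssim a$. In particular $|\mathcal M|\lesssim a$. Moreover, all but at most $a/4$ of the rows $j\in J$ have $\delta_{sj}=1$ for at most $C$ indices $s\in\mathcal M$.

Apply the Cauchy--Schwarz inequality in each of these rows, and then \eqref{reg}. The contribution of $\mathcal M$ to these rows has squared Frobenius norm at most
\[
C\sum_{s\in\mathcal M\text{ regular}}\|(X_s)_J\|_2^2\,\|(X_s')_{J'}\|_2^2\lesssim\sum_{s\in\mathcal M}(h_s\lambda+\ell^\beta)(h_s'\lambda+\ell^\beta)\lesssim a^2\lambda^2+a\ell^{2\beta}.
\]
Deleting the two exceptional sets of rows proves the claim.

\medskip
By symmetry, the claim also holds for columns. For each $a$ there are at most $e^{2a\ell}$ pairs $(J,J')$. So, with probability at least $1-C\sum_{a\ge m}e^{-2a\ell}\ge1-Ce^{-t}$, both versions hold for all $m\le a\le k$ and all such pairs.

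Given $J,J'$ of size at most $a$, let $J_1$ be the set of deleted rows, and apply the column version to $J_1\times J'$. This shows that
\[
\|S^\circ\|_{(a)}\le\|S^\circ\|_{(\lfloor a/2\rfloor)}+Cg(a),\qquad m\le a\le k ,
\]
where $\|\cdot\|_{(0)}=0$. Iterating from $a=k$ and summing geometric series gives $\|S^\circ\|_{(k)}\le\|S^\circ\|_{(m)}+Cg(k)$. By \eqref{lam}, $g(k)\lesssim\Delta(t)$. The proof of \eqref{crude} applies to $S^\circ$ as well. Since $m\ell\le t+\ell$, it gives
\[
\|S^\circ\|_{(m)}\lesssim\sqrt{(t+\ell)N}+(t+\ell)^\beta\lesssim\Delta(t).
\]
This completes the proof of Proposition \ref{dec}, and hence of Theorem \ref{upper}. \qed

\section{Proofs of applications}

\begin{proof}[Proof of Corollary \ref{c1}]
Sufficiency follows from Theorem \ref{upper} with $r=1$. For necessity, use the example of Theorem \ref{lower}. The estimator from a larger sample is the average of the estimators from its subsamples of size $n$. Hence $\E\,\RIP$ is nonincreasing in $n$. If $N<u+1$, comparison with the sample size $\lceil(u+1)/p^2\rceil$ gives $\E\,\RIP\ge c$. Taking $\varepsilon_0<c$ therefore forces $N\ge u+1$. Theorem \ref{lower} then gives $\Delta(1)/N\lesssim\varepsilon$, which is the required lower bound on $n$.
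\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Apply Theorem \ref{upper} with $k=d$, so that $L=1$ and $L_p\asymp1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c3}]
Here $L\asymp\ell$, $L_p\asymp1$, $u\asymp\ell^\beta$ and $N\asymp\ell^{\beta+(\beta-1)/4}$. Lemma \ref{one} and a union bound give $\E\max_s\|X_s\|_{(k)}^2\lesssim k+\log^\beta(en)\lesssim\ell^\beta$. This proves the first limit. The dominant term of $\Delta(1)$ is $\sqrt kL^\beta\asymp\ell^{\beta+(\beta-1)/2}$. Theorems \ref{lower} and \ref{upper} give the second statement.
\end{proof}

\appendix
\section{Proof of Lemma \ref{bour}}

Let $A$ be the supremum to be bounded, and write $w_y=\sum_sy_sW_s$. Fix $I\subset[n]$. For $0\le a,a'\le m$, let $b_I(a,a')$ be the supremum of $\ip{w_y}{w_z}$ over $y\in\Omega_a$ supported in $I$ and $z\in\Omega_{a'}$ supported in $I^c$.

Let $a$ range over the positive integers of the form $\lfloor m/2^i\rfloor$, $i\ge0$. Put
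\[
a^-=\lfloor a/2\rfloor,\qquad\varepsilon_a=\frac a{4m},\qquad q_a=C_3\Big(\log\frac{en}a+\frac ta\Big)^{1/\alpha}.
\]
On each support of size at most $a$ in $I^c$, choose an $\varepsilon_a$-net of the unit ball. These nets have at most $(en/a)^a(12m/a)^a\le\exp(Ca\log(en/a))$ points in total.

For each net point $z$, condition on $(W_s)_{s\in I^c}$ and apply Lemma \ref{scalar}(ii) with $\pi=1$, $\gamma=1/\alpha$ and $x=t+C'a\log(en/a)$. If $C'$ and then $C_3$ are large, the following holds with probability at least $1-Ce^{-t}$. For every $a$ and every net point $z$, at most $a^-$ indices $s\in I$ satisfy $|\ip{W_s}{w_z}|>q_a\|w_z\|_2$. The same holds with $I$ and $I^c$ exchanged.

Work on this event, and let $a'\le a$. Approximate $z$ by a net point on the same support. Split $y$ into its restriction to the exceptional indices and the rest. Since $\|y\|_1\le\sqrt a$ and $\|w_z\|_2\le A$,
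\[
b_I(a,a')\le\varepsilon_ab_I(a,a')+b_I(a^-,a')+\sqrt a\,q_aA .
\]
Repeating this in the second argument gives
\[
b_I(a,a)\le(1-\varepsilon_a)^{-2}\big(b_I(a^-,a^-)+2\sqrt a\,q_aA\big).
\]
We have $\sum_a\varepsilon_a\le1/2$ and $b_I(0,0)=0$. Also $\sum_aa^{1/2-1/\alpha}\lesssim1$, because $\alpha<2$. Therefore, with $0/0=0$,
\[
b_I(m,m)/A\lesssim\sum_a\sqrt a\,q_a\lesssim\Gamma(t):=\sqrt m\log^{1/\alpha}(en/m)+t^{1/\alpha}.
\]
This tail bound holds for every $t\ge1$. Hence $\|b_I(m,m)/A\|_{L_t}\lesssim\Gamma(t)$.

Now let $I$ be uniformly random, and put $V=4\E_Ib_I(m,m)/A$. By Minkowski's inequality, $\|V\|_{L_t}\lesssim\Gamma(t)$. For $y\in\Omega_m$,
\[
\|w_y\|_2^2=\sum_sy_s^2\|W_s\|_2^2+4\E_I\ip{w_{P_Iy}}{w_{P_{I^c}y}}\le\max_s\|W_s\|_2^2+AV .
\]
Taking the supremum over $y$ gives $A\le\max_s\|W_s\|_2+V$. Markov's inequality for $V^t$ completes the proof. \qed

\end{document}
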